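# A Lower Bound on the Cost of Differential Privacy in Online Cournot Games With Random Delays, Tight on Clustered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Communication delays are usually treated as a burden on top of privacy noise. We determine how far *random* delays can instead reduce that noise. We study $V$ firms in an online Nash–Cournot game with $m$ markets and $T$ rounds. The firms follow the protocol, and each requires information-theoretic $\epsilon$-differential privacy, $\epsilon\le1$, against the coalition of all the others. Cost parameters have unit sensitivity and vary arbitrarily in $[-A,A]$, where $A\ge1/\epsilon$. To separate privacy from staleness, actions are scored with a lag of at most $T$ rounds.

Suppose that in-degrees are at most $d$ and that each link has either known delays or independent uniform delays. We prove that every algorithm has worst-case regret $\Omega\big(m^2T/(\epsilon^2(m+d))\big)$, regardless of the delay bound and the message length. We match this bound on networks made of complete clusters of size $\Omega(d)$ with uniform delays, using a lag independent of $T$. If all delays are known, the optimum at that lag is $\Theta(mT/\epsilon^2)$. The same proofs show that $\Theta(V^2)$ oblivious transfers per sum are necessary and sufficient to reach the order of accuracy of a trusted curator, even when many sums are computed together.

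## I. Introduction

In an aggregative game, each agent needs only a summary of what the others do, and distributed algorithms estimate this summary by exchanging messages [2]. The messages expose private costs, so they are commonly perturbed with independent Laplace noise [3]. Odeyomi, Ogunfunmi and Laba [1] use this defense against curious neighbors in online games with time-varying delays, which their experiments draw at random. Their stated regret bound grows with the product of the noise level and the squared delay bound. We ask how far any algorithm can improve this interaction between privacy and delay.

Independent noise gives a sum of $V$ terms a variance of order $V/\epsilon^2$, whereas a trusted curator needs only order $1/\epsilon^2$. Over noiseless links, the factor $V$ is unavoidable when all other agents may collude [4], [5]. It can be reduced if many agents are honest [6], if neighbors are trusted [7], or if suitably correlated noise is available [8].

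Noise can also be generated inside a secure computation [9], and oblivious transfer suffices for such a computation [10]. Palmieri and Pereira [11] showed that random delays provide oblivious transfer. Together, these results indicate that the factor $V$ disappears when delays are random and time is unlimited. An online game, however, needs $m$ new sums in every round, and each link carries only one message per round. The question is therefore one of rate.

Existing lower bounds do not settle this rate. Goyal *et al.* [12] study whether accurate two-party private protocols need oblivious transfer at all. Harnik, Ishai and Kushilevitz [13] count transfers for secure multiparty computation, and [14], [15] bound the rate of secure two-party tasks. A differentially private protocol may leak about every input and need not realize any prescribed output distribution. To our knowledge, no tight rate was known for private summation. Table I summarizes the comparison.

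**Table I. Mean squared error of a private sum**

| Work | Resource used | Result |
|---|---|---|
| Noise as in [1], [3] | Independent coins | $O(V/\epsilon^2)$ |
| [4], [5] | Noiseless interaction | $\Omega(V)$ for constant $\epsilon$ |
| [9]–[11] combined | Unlimited randomly delayed messages | $O(1/\epsilon^2)$ |
| Theorem 1 | $h$ uniformly delayed messages or transfers per agent per sum | $\Omega\big((1+\frac{V}{1+h})/\epsilon^2\big)$ |
| Corollary 2 | $h$ transfers per agent per sum | $O\big((1+\frac{V}{1+h})/\epsilon^2\big)$ |

Our contributions, in the model of Section III with $A\ge1/\epsilon$, are the following.

- We prove a lower bound for all interactive algorithms on all networks. A uniformly delayed message is worth only a constant number of hidden bits, however long the message or the delay. Reusing these bits across sums does not evade the bound.
- We give a summation protocol for $k$ agents with pure differential privacy, variance $O(1/\epsilon^2)$ and $O(k^2)$ transfers. The count has no logarithmic factor and does not depend on $\epsilon$ or on the input range.
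- We obtain the minimax lagged regret on clustered networks up to absolute constants. On a complete network with one market, replacing fixed delays by uniform random delays divides it by a factor of order $V$.

Sections II and III set up the problem. Section IV presents the algorithm, Section V states the results, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

For a real random variable $X$, let $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Entropy $H$ and mutual information $I$ are in nats. The representative of $x$ modulo $q$ in $[-q/2,q/2)$ is $[x]_q$. We write $\mathrm{rd}_\gamma(x)$ for the unbiased random rounding of $x$ to one of its two neighbors in $\gamma\mathbb Z$. All asymptotic notation hides absolute constants only.

### B. Graph Theory

The agents $1,\dots,V$, with $V\ge2$, communicate over a public sequence of directed graphs. The sequence is *$B$-strongly connected* if its union over each successive window of $B$ rounds is strongly connected. It need not be balanced.

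### C. Oblivious Transfer

In an oblivious transfer, a sender offers two bits and a receiver selects one. The sender learns nothing, and the receiver learns only the selected bit.

In a *random* transfer, the two bits and the selection are uniform. A random transfer yields an ordinary one with perfect privacy [17]. The receiver announces the XOR of its random and intended selections, and the sender pads its two bits with the random bits in the corresponding order.

We use the circuit evaluation of [10]. A team *shares* a bit when its members hold bits whose XOR equals it. XOR and NOT gates are local. A shared fair bit is obtained by having each member draw its own share. To multiply shared bits $x$ and $y$, each ordered pair $(i,j)$ performs one transfer: $i$ offers $(r,r\oplus x_i)$ for a fresh fair bit $r$, and $j$ selects with $y_j$. The pair then shares $x_iy_j$. An AND gate in a team of size $k$ thus costs fewer than $k^2$ transfers.

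## III. Problem Formulation

We use the game from the experiments of [1], with $m$ markets. Agent $i$ has private parameters $\mathbf a_i(t)\in[-A,A]^m$, action set $\Omega_i=[-2A,2A]^m$, and cost

$$F_{i,t}(\mathbf x)=\Big\langle \sum_{j=1}^V\mathbf x_j-\mathbf a_i(t),\ \mathbf x_i\Big\rangle .$$

The game is strongly monotone. With $\mathbf S(t)=\sum_j\mathbf a_j(t)$, its equilibrium is

$$\mathbf x_i^*(t)=\mathbf a_i(t)-\frac{\mathbf S(t)}{V+1}.\tag{1}$$

There are $N=mT$ scalar sums in total. We enumerate them as $S_n=\sum_i a_{i,n}$.

**Definition 1:** The *regret with lag $\ell$* is

$$R_\ell(T)=\sum_{t=1}^T\sum_{i=1}^V\Big[F_{i,t}\big(\mathbf x_i(t+\ell),\mathbf x^*_{-i}(t)\big)-F_{i,t}(\mathbf x^*(t))\Big]=\sum_{t=1}^T\|\mathbf x(t+\ell)-\mathbf x^*(t)\|^2 .$$

**Remark 1:** $R_0$ is the dynamic regret of [1]. Without privacy, flooding the parameters gives $R_\ell=0$ once $\ell$ exceeds the time needed to observe and flood them. The lag therefore isolates the cost of privacy. Our lower bound includes $\ell=0$. Our upper bound transfers to $R_0$ through

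$$R_0\le 2R_\ell+2\ell^2\sum_{t<T}\|\mathbf x^*(t+1)-\mathbf x^*(t)\|^2+16A^2mV\ell .$$

### A. Necessary Assumptions

**Assumption 1:** The agents follow the protocol and share a clock. They have independent private coins and may use public coins, but have no other correlated randomness. Their actions are not observed by other agents.

**Assumption 2:** In each of the rounds $1,\dots,T+\ell$, an agent may send one message of any length on each outgoing link. Messages on different links may differ. The receiver sees the sender's identity, the content and the arrival round. Every message is eventually delivered.

The *view* $Y_i$ of agent $i$ consists of its costs, its coins, the public coins, and all messages it sends or receives, with the times at its own end of each link. We write $Y_{-i}=(Y_j)_{j\ne i}$.

### B. Differential Privacy

**Definition 2:** Two cost sequences are *$i$-adjacent* if they differ only in one vector $\mathbf a_i(t)$, by at most $1$ in the $1$-norm. An algorithm is *$(\epsilon,\delta)$-private* if, for all $i$, all $i$-adjacent $\mathbf a,\mathbf a'$ and all events $E$,

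$$\mathbb P_{\mathbf a}[Y_{-i}\in E]\le e^\epsilon\,\mathbb P_{\mathbf a'}[Y_{-i}\in E]+\delta .$$

It is *$\epsilon$-private* if $\delta=0$. Throughout, $0<\epsilon\le1$.

**Remark 2:** Unit sensitivity is the normalization used in the experiments of [1]. The coalition is computationally unbounded and sees the content of every message. It does not directly see the times at agent $i$'s end of a link.

### C. Communication and Feedback Delays

**Assumption 3:** Communication delays lie in $\{0,\dots,\tilde\tau\}$. They are independent of each other, of the costs and of the coins. Each link is of one of three types:

- *Known:* its delays are public, though they may vary with time.
- *Uniform:* its delays are uniform on $\{0,\dots,\tilde\tau\}$, with $\tilde\tau\ge1$.
- *General:* its delays have arbitrary laws, which may depend on time.

**Assumption 4:** Agent $i$ learns every $\mathbf a_i(t)$, with its time index, by round $t+\tilde\tau$. The lower bound holds even if each agent knows its whole cost sequence in advance.

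**Definition 3:** A message has weight $0$ on a known link, $6$ on a uniform link, and $\lceil\log_2(\tilde\tau+1)\rceil$ on a general link. If ideal oblivious transfers are also available, each has weight $1$. The *jitter budget* $J$ is the expected total weight of a run, maximized over cost sequences. We set $h=J/(VN)$.

**Definition 4:** A network is *$g$-clustered* if the agents are partitioned into groups of size at least $g$, and all links within each group are uniform and present in every round. Every network is $1$-clustered.

## IV. Algorithm Design

The main component computes one private sum within a team. A gate evaluated by the whole team already costs order $k^2$ transfers, so the whole team can afford only constantly many gates. We therefore leave the most and least significant digits to smaller subteams. Recovering a number from its residue and a coarse estimate is a standard device in coding with side information [18].

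Split the team recursively into halves whose sizes differ by at most one. This gives a binary tree whose leaves are the agents. Let $P$ be its maximum depth, and let $v',v''$ denote the children of an internal node $v$. At depth $p$, set

$$\gamma_p=4^{-p-5},\qquad q_p=16^{p+1}.$$

To generate a noise variable $G$, draw $K\ge0$ with $\mathbb P[K=j]=\frac{31}{32}32^{-j}$, and then draw $G$ uniformly from $\{-2^K,\dots,2^K-1\}$. All noise variables and roundings use independent randomness.

**Algorithm 1: Private Summation in a Team**

1. Agent $i$, with input $a_i$, publishes an offset $o_i$ uniform on $[0,2^P)$ and sets $z_i=\epsilon a_i/256+o_i$.
2. From the leaves upward, at each node $v$ of depth $p$, compute
$$X_v=\begin{cases}\mathrm{rd}_{\gamma_p}(z_i),&v\text{ is leaf }i,\\ \mathrm{rd}_{\gamma_p}(X_{v'}+X_{v''}),&v\text{ is internal},\end{cases}\qquad U_v=\mathrm{rd}_{2^p}(X_v)+2^pG_v .$$
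3. Publish $U_v$ at each leaf and $U_v\bmod q_p$ at each internal node.
4. With $D_v=U_v-U_{v'}-U_{v''}$, form
$$\hat z=\sum_{v\text{ leaf}}U_v+\sum_{v\text{ internal}}[D_v]_{q_p}.$$
5. Output $\frac{256}{\epsilon}\big(\hat z-\sum_io_i-c\big)$, where $c=\mathbb E[\hat z-\sum_iz_i]$.

In Step 2, a leaf computes locally. An internal node is evaluated on shared bits, modulo $q_p$, by the agents below it only. Step 4 needs only published values because $q_p$ divides $q_{p+1}$. Appendix D shows that $c$ does not depend on the inputs.

We obtain the transfers from the delays, following the idea of [11] and the reduction from erasures in [16]. Let $L=\lfloor(\tilde\tau+1)/2\rfloor$, and divide time on a uniform link into cycles of $2L$ rounds. For each round $t$ in the first half of a cycle, the sender performs a *trial*. It draws a fair bit $b$, sends the label $(t,b)$ in round $t$, and sends $(t,1-b)$ in round $t+L$. The trial is *erased* if both labels arrive in $[t+L,t+\tilde\tau]$. Trials are paired in advance, and the receiver announces the pairs in which exactly one trial was erased.

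All other traffic travels as a payload. The payload is fixed at the start of a cycle, copied into every message of that cycle, and read only when all those messages are certain to have arrived. It therefore reveals nothing further about timing.

**Algorithm 2: Private Equilibrium Tracking on a $g$-Clustered Network**

1. Set $k=\max\{1,\lfloor(g-1)/(128C_1m)\rfloor\}$, with $C_1$ from Lemma 3. Divide time into frames of $\Lambda=4\max\{L,1\}C_2V$ rounds, where $C_2$ is a large absolute integer.
2. During each frame, run trials on all links within groups.
3. For each of the frame's scalar sums, each group publicly draws a fresh random ordering of its members and cuts it into teams of size $k$. The last team may be smaller.
4. If some link in a group has produced too few transfers for these teams, that group uses teams of size one for the frame.
5. Run Algorithm 1 in every team, flood the outputs, and add them to obtain $\hat{\mathbf S}(t)$.
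6. In round $t+\ell$, agent $i$ plays the projection of $\mathbf a_i(t)-\hat{\mathbf S}(t)/(V+1)$ onto $\Omega_i$.

Steps 3–5 start $\tilde\tau$ rounds after the frame ends and run concurrently with later frames.

## V. Theoretical Results

### A. Lower Bound

Let $\lambda=\min\{A,1/(4\epsilon)\}$. Draw $a_{i,n}=\lambda\theta_{i,n}$, where the $\theta_{i,n}$ are independent uniform signs. Let $J_{ij}$ be the expected weight exchanged between $i$ and $j$, so that $\sum_{i<j}J_{ij}\le J$.

The first lemma makes two coalitions' views conditionally independent by revealing little that either coalition lacks. Conditioning variables of this kind underlie common information and its cryptographic uses [14], [15], [19].

**Lemma 1:** Under Assumptions 1–3, for each $i\ne j$ there are random variables $W,W_i,W_j$ such that:

(a) $Y_{-i}$ and $Y_{-j}$ are conditionally independent given $W$.

(b) $W_i$ is a function of $W$ and also of $Y_{-j}$. Likewise, $W_j$ is a function of $W$ and also of $Y_{-i}$.

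(c) $H(W\mid W_i)$ and $H(W\mid W_j)$ are at most $J_{ij}\ln2$.

**Proof:** See Appendix A.

Let $\Theta_{<n}$ collect all agents' signs with index below $n$. Define the residual

$$\xi_{i,n}=\theta_{i,n}-\mathbb E[\theta_{i,n}\mid Y_{-i},\Theta_{<n}].$$

An accurate private sum forces these residuals to be correlated across agents. The next lemma bounds their total correlation linearly in the weight.

**Lemma 2:** Under Assumptions 1–3, for $i\ne j$,

$$\sum_{n=1}^N\big|\mathbb E[\xi_{i,n}\xi_{j,n}]\big|\le 6J_{ij}\ln 2 .$$

**Proof:** See Appendix B.

**Theorem 1:** Let Assumptions 1–3 hold, and consider any $(\epsilon,\delta)$-private algorithm with $\delta\le\epsilon/4$, on any network. Under the above distribution, any estimates $\hat S_n$ computed from one agent's view satisfy

$$\frac1N\sum_{n=1}^N\mathbb E(\hat S_n-S_n)^2\ \ge\ \lambda^2\max\Big\{\frac14,\ \frac{V}{64(1+9h)}\Big\}.\tag{2}$$

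Consequently, for every lag $\ell$, some cost sequence has

$$\mathbb E R_\ell(T)\ \ge\ \frac{mT\lambda^2}{144(1+9h)}.\tag{3}$$

**Proof:** See Appendix C.

**Remark 3:** Theorem 1 of [1] states a vanishing average regret without restricting how the costs vary. By (1) and (2), no private algorithm has such a guarantee for all Cournot sequences. At lag zero, the unpredictability of the costs already rules it out. Our bound persists when the lag removes that obstacle.

### B. Privacy and Regret Analysis

**Lemma 3:** For a team of at most $k$ agents with arbitrary real inputs, Algorithm 1 is unbiased and has variance $O(1/\epsilon^2)$. For an absolute constant $C_1\ge1$, it uses at most $C_1k^2$ transfers. Both the number of transfers per ordered pair and the number of communication steps are at most $C_1(1+\log_2k)^2$.

**Proof:** See Appendix D.

**Lemma 4:** In Algorithm 1, changing $a_i$ to $a_i'$ changes the probability of any event concerning the other agents' joint view by a factor of at most $e^{\epsilon|a_i-a_i'|}$.

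**Proof:** See Appendix E.

**Theorem 2:** Let Assumptions 1–4 hold on a $B$-strongly connected, $g$-clustered network. There is $\ell_0=O(V(B+\tilde\tau))$ such that, for every $\ell\ge\ell_0$, Algorithm 2 is $\epsilon$-private and satisfies, for every cost sequence,

$$\mathbb E R_\ell(T)=O\Big(\frac{m^2T}{\epsilon^2(m+g)}\Big).$$

**Proof:** See Appendix F.

### C. Tightness

**Corollary 1:** Let Assumptions 1–4 hold on a $B$-strongly connected network, with $A\ge1/\epsilon$ and $\ell_0\le\ell\le T$. The minimax value of $\mathbb ER_\ell(T)$ over $\epsilon$-private algorithms is:

(a) $\Theta(mT/\epsilon^2)$ if all links are known;

(b) $\Theta\big(m^2T/(\epsilon^2(m+d))\big)$ if all links are known or uniform, all in-degrees are at most $d$, and the network is $g$-clustered with $g\ge d/2$.

The lower bound in (b) does not require clustering or $\ell\ge\ell_0$.

**Proof:** In (a), use (3) with $h=0$ and Theorem 2 with $g=1$. In (b), at most $2VdT$ messages are sent, so $h\le12d/m$. Apply (3) and Theorem 2. ∎

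**Corollary 2:** Consider a complete network with known delays and ideal transfers, and let $A\ge1/\epsilon$. Suppose $N$ sums are computed $\epsilon$-privately using at most $hVN$ transfers in expectation. For every $N$, the minimax mean squared error per sum is

$$\Theta\Big(\frac1{\epsilon^2}\Big(1+\frac V{1+h}\Big)\Big).$$

**Proof:** The lower bound is (2). For the upper bound, form $\lceil V/k\rceil$ teams of size at most $k=\max\{1,\min\{V,\lfloor h/(2C_1)\rfloor\}\}$ and apply Lemmas 3 and 4. No transfers are needed if $k=1$. Otherwise each sum uses at most $2C_1Vk\le hV$ transfers. ∎

**Remark 4:** The rate in Corollary 1(b) does not depend on $\tilde\tau$. One round of uniform jitter already gives the full gain up to a constant factor.

## VI. Conclusion

We bounded how much random delays can reduce the cost of privacy in online Cournot games. With in-degree $d$ and uniform delays, the gain over known delays is at most of order $1+d/m$, and clustered networks attain it. The gain relies on agents following the protocol and on link timing being hidden from the coalition. The optimal rate remains open for ranges $A\ll1/\epsilon$, for slowly varying costs, and for general delay laws and networks.

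## Appendix A: Proof of Lemma 1

Let $Z$ consist of the public coins and the views of all agents other than $i$ and $j$. We reproduce the law of the run by a noiseless protocol among three parties with independent random sources: party $i$, party $j$, and the rest. Messages handed over simultaneously are listed in sorted order.

Party $i$ draws the delays on its links with the rest. It takes an incoming message when it is sent and hands over an outgoing message when it is due. In a transfer with one of the rest, party $i$ takes that agent's input and returns that agent's output. Party $j$ does the same. All these exchanges are recorded in $Z$.

We let $W$ consist of $Z$ and the handovers between $i$ and $j$ described below. The variable $W_i$ contains $Z$ and the records specified below, and $W_j$ is defined symmetrically.

*Known links.* Messages are handed over on arrival. Both ends can compute the arrival record, which we include in $W_i$.

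*General links.* The sending party draws the delay and hands over the message on arrival, together with its sending time. For each message, $W_i$ lists the direction, the content and the time at $i$'s end. Specifying the other time takes $\lceil\log_2(\tilde\tau+1)\rceil$ bits.

*Transfers.* All three input bits are announced. The variable $W_i$ records what $i$ sees in the real transfer, which leaves one bit unspecified.

*Uniform links.* Put $\nu=\tilde\tau+1$. Write the sending time as $s=\nu\alpha+\sigma$ with $0\le\sigma<\nu$, and let $\rho$ be the arrival time $r$ modulo $\nu$. Then $\rho$ is uniform given $s$, and

$$r=\nu\alpha+\rho+\nu\,\mathbf 1\{\rho<\sigma\}.$$

Write $\sigma$ and $\rho$ with $\lceil\log_2\nu\rceil$ binary digits, most significant first. The *cell* of the message consists of $\alpha$ and the two prefixes up to and including the first differing digit. If $\sigma=\rho$, the prefixes are the full strings.

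The prefixes decide whether $\rho<\sigma$. Hence the feasible pairs $(s,r)$ in a cell form a product set $\mathcal S\times\mathcal R$. In particular, $\max\mathcal S\le\min\mathcal R$. Given $s$ and the cell, $r$ is uniform on $\mathcal R$. The link can therefore be reproduced as follows:

1. The sending party draws the cell from its conditional law given $s$.
2. In round $\max\mathcal S$, it hands over the contents of all messages in that cell, naming the cell.
3. The receiving party draws their arrival times independently and uniformly from $\mathcal R$.

Let $W_i$ contain the multiset of triples (direction, content, $\lfloor t/\nu\rfloor$), where $t$ is the time at $i$'s end. Both $W$ and $Y_i$ determine this multiset. Given a triple, the two prefixes determine the cell.

The prefix length exceeds $u\ge1$ with probability at most $2^{\lceil\log_2\nu\rceil-u}/\nu\le2^{1-u}$. Its mean is therefore at most $3$. Interleaving the two prefixes gives a prefix-free code of mean length at most $6$ bits.

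It remains to check the three claims. Each new entry of $W$ is a function of the earlier entries and of one of the three sources. Appending such an entry preserves the conditional independence of the sources. Since $Y_{-j}$ is determined by $W$ and the source of party $i$, and symmetrically for $Y_{-i}$, (a) follows. Claim (b) holds by construction.

For (c), given $W_i$, concatenate the codes above in the sorted order of its records. This is a prefix-free description of $W$. A message's delay is independent of the decision to send it, so the mean length is at most $J_{ij}$ bits. The same holds for $W_j$. ∎

## Appendix B: Proof of Lemma 2

Fix $n$ and write $a=\theta_{i,n}$ and $b=\theta_{j,n}$. Let $\mathcal A,\mathcal B,\mathcal W,\mathcal W_j$ be the $\sigma$-fields generated by $\Theta_{<n}$ together with $Y_{-j},Y_{-i},W,W_j$, respectively.

Each entry of $\Theta_{<n}$ is a function of $Y_{-i}$ or of $Y_{-j}$. Thus Lemma 1(a) implies that $\mathcal A$ and $\mathcal B$ are conditionally independent given $\mathcal W$.

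Put $e_a=\mathbb E[a\mid\mathcal B]$ and $e_b=\mathbb E[b\mid\mathcal A]$. Since $a$ is $\mathcal A$-measurable and $b$ is $\mathcal B$-measurable, $\mathbb E[e_ab]=\mathbb E[ae_b]=\mathbb E[ab]=0$. Hence

$$\mathbb E[\xi_{i,n}\xi_{j,n}]=\mathbb E[e_ae_b].$$

Let $\tilde a=\mathbb E[a\mid\mathcal W]$ and $\tilde b=\mathbb E[b\mid\mathcal W]$. Conditional independence gives

$$\mathbb E[\tilde a\tilde b]=\mathbb E[ab]=0,\qquad e_a=\mathbb E[\tilde a\mid\mathcal B],\qquad e_b=\mathbb E[\tilde b\mid\mathcal A].$$

Define the orthogonal projection $Q_{\mathcal A}X=X-\mathbb E[X\mid\mathcal A]$ on $L^2$, and define $Q_{\mathcal B}$ similarly. Expanding $e_a=\tilde a-Q_{\mathcal B}\tilde a$ and $e_b=\tilde b-Q_{\mathcal A}\tilde b$ yields

$$\mathbb E[e_ae_b]=\langle Q_{\mathcal B}\tilde a,Q_{\mathcal A}\tilde b\rangle-\langle Q_{\mathcal B}\tilde a,Q_{\mathcal B}\tilde b\rangle-\langle Q_{\mathcal A}\tilde a,Q_{\mathcal A}\tilde b\rangle .\tag{4}$$

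Let $x\in\{a,b\}$. By Lemma 1(b), $\mathcal W_j$ is contained in both $\mathcal B$ and $\mathcal W$. The projection property and Pinsker's inequality give

$$\|Q_{\mathcal B}\tilde x\|_2^2\le\big\|\mathbb E[x\mid\mathcal W]-\mathbb E[x\mid\mathcal W_j]\big\|_2^2\le 2I(\theta_{1,n},\dots,\theta_{V,n};W\mid W_j,\Theta_{<n}).$$

By the chain rule, the right side sums over $n$ to at most $2H(W\mid W_j)\le2J_{ij}\ln2$. The same bound holds for $Q_{\mathcal A}\tilde x$, using $W_i$. By Cauchy–Schwarz, the absolute values of each of the three terms in (4) sum over $n$ to at most $2J_{ij}\ln2$. ∎

## Appendix C: Proof of Theorem 1

Apply Definition 2 to an event, and to its complement with the inputs exchanged. This shows that adjacent inputs give laws of $Y_{-i}$ at total variation distance at most

$$\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta\le\frac{3\epsilon}4 .$$

Flipping $\theta_{i,n}$ changes one parameter by $2\lambda\le\lfloor1/\epsilon\rfloor$, so it takes at most $1/\epsilon$ adjacent steps. Averaging over the other signs, the laws of $(Y_{-i},\Theta_{<n})$ given $\theta_{i,n}=1$ and given $\theta_{i,n}=-1$ are within distance $3/4$.

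This distance equals $\mathbb E|e|$, where $e=\mathbb E[\theta_{i,n}\mid Y_{-i},\Theta_{<n}]$. Therefore

$$\tfrac14\le 1-\mathbb E|e|\le1-\mathbb Ee^2=\mathbb E\xi_{i,n}^2\le1 .$$

Let agent $u$ compute $\hat S_n$, and put $E_n=(S_n-\hat S_n)/\lambda$. For $i\ne u$, the variable $E_n-\theta_{i,n}$ is a function of $Y_{-i}$. Hence

$$\mathbb E[E_n\xi_{i,n}]=\mathbb E\xi_{i,n}^2\ge\tfrac14 .\tag{5}$$

Cauchy–Schwarz gives $\mathbb EE_n^2\ge\mathbb E\xi_{i,n}^2\ge1/4$. Summing (5) over $i\ne u$ before applying Cauchy–Schwarz gives

$$\mathbb EE_n^2\ge\frac{(V-1)^2}{16(V+\Gamma_n)},\qquad \Gamma_n=\sum_{i\ne j}\big|\mathbb E[\xi_{i,n}\xi_{j,n}]\big| .$$

By Lemma 2, $\sum_n\Gamma_n\le12J\ln2\le9hVN$. Jensen's inequality and $V-1\ge V/2$ prove (2).

For (3), let agent $u$ estimate $\mathbf S(t)$ by $(V+1)(\mathbf a_u(t)-\mathbf x_u(t+\ell))$. By (1), its squared error is $(V+1)^2\|\mathbf x_u(t+\ell)-\mathbf x_u^*(t)\|^2$. Sum (2) over $u$ and use $V/(V+1)\ge2/3$. This proves (3) on average over the signs, and hence for some cost sequence. ∎

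## Appendix D: Proof of Lemma 3

*Error.* We have $\mathbb EG^4\le\sum_{j\ge0}32^{-j}16^j=2$. At depth $p$, also $|U_v-X_v|\le2^p(1+|G_v|)$. For an internal node it follows that

$$\|D_v\|_4\le(2^p+2\cdot2^{p+1})(1+2^{1/4})+\gamma_p\le12\cdot2^p .$$

Telescoping gives $U_{\rm root}=\sum_{\rm leaves}U_v+\sum_{\rm internal}D_v$. Thus

$$\hat z-\sum_iz_i=\Big(U_{\rm root}-\sum_iz_i\Big)+\sum_{v\text{ internal}}\big([D_v]_{q_p}-D_v\big).\tag{6}$$

The first term has $L^2$ norm at most $1+2^{1/4}+\sum_p2^p\gamma_p\le3$. For the other terms, use

$$|[x]_q-x|\le2|x|\,\mathbf 1\{|x|\ge q/2\}\le4x^2/q .$$

A node of depth $p$ contributes at most $4\cdot144\cdot4^p/16^{p+1}=36\cdot4^{-p}$ in $L^2$. There are at most $2^p$ such nodes, so (6) has $L^2$ norm at most $75$.

Adding $2^P$ to one $z_i$ adds $2^P$ to $X_v$ and $U_v$ along its path to the root and leaves (6) unchanged. The offsets make the $z_i$ independent and uniform modulo $2^P$. The law of (6), and hence its mean $c$, therefore does not depend on the inputs. The output is unbiased, with variance at most $(75\cdot256/\epsilon)^2$.

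*Cost.* A node of depth $p$ works with multiples of $\gamma_{p+1}$ modulo $q_p$. These are words of $O(p+1)$ bits. A child's shares serve as shares for the parent's team once the remaining members take zero shares. Reduction modulo $q_p$ discards leading bits.

Addition takes $O(p+1)$ gates. Random rounding is performed exactly by adding uniform low-order bits and truncating, so it has the same cost.

The two's-complement digits of $G$ can be generated from the lowest upward. The first digit is fair. A flag, initially on, stays on at each later position with probability $1/32$, which is an AND with five fair bits. While the flag is on, the next digit is fair. Once it is off, each digit copies the previous one. The required $O(p+1)$ digits are thus sampled exactly with $O(p+1)$ gates.

An internal node of depth $p$ has at most $\lceil k/2^p\rceil\le2k/2^p$ members. The total number of transfers is at most

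$$\sum_{p\ge0}2^p\,(2k/2^p)^2\,O(p+1)=O(k^2).$$

A pair belongs to at most one node at each depth, and nodes of equal depth run in parallel. Both the transfers per pair and the communication steps are therefore $\sum_{p\le P}O(p+1)=O((1+\log_2k)^2)$. ∎

## Appendix E: Proof of Lemma 4

Before Step 3, the other agents receive from $i$ only its offset and transfer outputs, each padded with a fresh fair bit. Their joint view at that point is independent of $a_i$ and of $i$'s shares of the random bits. Condition on that view.

Let $v_0,\dots,v_e$ be the path from the root to leaf $i$. All values off this path are now fixed. The roundings and noise variables on the path retain their independent laws. The shares that $i$ reveals in Step 3 are determined by the published values and the other agents' shares.

It therefore suffices to show that the log-probability of any possible list of publications on the path is $256$-Lipschitz in $z_i$.

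We use the following interpolation fact. Suppose $f>0$ changes by a factor of at most $\kappa$ between adjacent points of $\gamma\mathbb Z$. Then $x\mapsto\mathbb Ef(\mathrm{rd}_\gamma(x))$ is its linear interpolant, whose logarithm is $(\kappa-1)/\gamma$-Lipschitz. In particular, if $\ln f$ is $\mu$-Lipschitz and $\mu\gamma\le1$, the interpolant has log-Lipschitz constant at most

$$(e^{\mu\gamma}-1)/\gamma\le\mu+\mu^2\gamma .\tag{7}$$

Let $j(x)$ be the least $j\ge0$ with $-2^j\le x<2^j$. Summing over $K$ shows that $\mathbb P[G=x]$ is proportional to $64^{-j(x)}$. Adjacent integers thus have probabilities within a factor of $64$. This remains true after reduction modulo any integer.

Fix the publications. Let $\varphi_p(x)$ be the probability of the publication at $v_p$ given $X_{v_p}=x$. By the interpolation fact, $\ln\varphi_p$ is $63\cdot2^{-p}$-Lipschitz.

Let $w_p$ be the value of $X$ at the sibling of $v_p$, and define

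$$\psi_0=\varphi_0,\qquad \psi_p(x)=\varphi_p(x)\;\mathbb E\,\psi_{p-1}\big(\mathrm{rd}_{\gamma_{p-1}}(x+w_p)\big).$$

The probability of the whole list is $\mathbb E\psi_e(\mathrm{rd}_{\gamma_e}(z_i))$. By induction using (7), every log-Lipschitz constant in this recursion, including the last, is at most

$$63\sum_{p\ge0}2^{-p}+256^2\sum_{p\ge0}\gamma_p=126+\frac{256}{3}<256 .$$

Since $z_i$ changes by $\epsilon|a_i-a_i'|/256$, the lemma follows. ∎

## Appendix F: Proof of Theorem 2

*Transfers.* If a trial is not erased, one label arrives too early or too late to be ambiguous, and the receiver learns $b$. If it is erased, the two arrival times are independent and uniform on the same interval for either value of $b$, so the receiver learns nothing about $b$.

Erasure is independent of $b$ and has probability

$$\pi=\Big(\frac{\tilde\tau+1-L}{\tilde\tau+1}\Big)^2\in\Big[\frac14,\frac49\Big].$$

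A pair of trials has exactly one erasure with probability $2\pi(1-\pi)\ge3/8$. Given this event, the erased position is uniform and independent of the sender's bits. Each announced pair is therefore a perfect random transfer, independent of the others.

A frame contains $\Lambda/4$ pairs on each link. By Hoeffding's inequality, the link produces fewer than $\Lambda/16$ transfers with probability at most $e^{-\Lambda/128}$.

*Demand.* If $k=1$, no transfers are needed. Otherwise, a group of size $g'\ge g$ uses at most $\lceil g'/k\rceil C_1k^2\le2C_1g'k$ transfers per sum. By the symmetry of the random ordering, each ordered pair has expected demand at most

$$\frac{2C_1k}{g'-1}\le\frac1{64m}.$$

Its demand over a frame is a sum of at most $m\Lambda$ independent variables bounded by $\beta=C_1(1+\log_2V)^2$, with total mean at most $\Lambda/64$. By the Chernoff bound, the demand exceeds $\Lambda/16$ with probability at most $(e/4)^{\Lambda/(16\beta)}$.

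For a sufficiently large absolute $C_2$, both failure probabilities are at most $V^{-3}/2$. A union bound over the links shows that Step 4 is invoked in a given frame with probability at most $1/V$.

*Privacy.* The trials, the teams and the schedule do not depend on the costs. Each parameter enters one run of Algorithm 1, and different runs use independent randomness and distinct transfers. Flooding only forwards published values. By Lemma 4, the privacy loss between $i$-adjacent sequences is at most $\epsilon\|\mathbf a_i(t)-\mathbf a_i'(t)\|_1\le\epsilon$.

*Lag.* A communication step within a group takes $O(\tilde\tau+1)$ rounds. During flooding, the set of informed agents grows every $O(B+\tilde\tau)$ rounds until it contains everyone. Including the frame length and the steps counted in Lemma 3, every agent has $\hat{\mathbf S}(t)$ within $O(V(B+\tilde\tau))$ rounds of $t$.

*Regret.* The expected number of teams for a sum is at most $2V/k+1\le3V/k$. Given the teams, their errors are independent and centered. Lemma 3 therefore gives $\mathbb E(\hat S_n-S_n)^2=O(V/(k\epsilon^2))$.

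Projection onto $\Omega_i$ does not increase the distance to $\mathbf x_i^*(t)$. By (1),

$$\mathbb ER_\ell(T)\le\frac{V}{(V+1)^2}\sum_{n=1}^N\mathbb E(\hat S_n-S_n)^2=O\Big(\frac{mT}{k\epsilon^2}\Big).$$

Since $k=\Omega(1+g/m)$, the theorem follows. ∎

## References

[1] O. Odeyomi, T. Ogunfunmi, and A. Laba, "Differentially private online distributed aggregative games with time-varying and non-identical communication and feedback delays," arXiv:2512.12344, 2025.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, 2016.

[3] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, 2022.

[4] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," *CRYPTO*, 2008.

[5] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," *ESA*, 2012.

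[6] C. Sabater, A. Bellet, and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," arXiv:2006.07218.

[7] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," arXiv:2410.12045, 2024.

[8] M. Pathegama, S. Avasarala, V. R. Cadambe, and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476, 2026.

[9] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

[10] O. Goldreich, S. Micali, and A. Wigderson, "How to play any mental game," *STOC*, 1987.

[11] P. Palmieri and O. Pereira, "Building oblivious transfer on channel delays," *Inscrypt*, 2010.

[12] V. Goyal, D. Khurana, I. Mironov, O. Pandey, and A. Sahai, "Do distributed differentially-private protocols require oblivious transfer?" *ICALP*, 2016.

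[13] D. Harnik, Y. Ishai, and E. Kushilevitz, "How many oblivious transfers are needed for secure multiparty computation?" *CRYPTO*, 2007.

[14] S. Wolf and J. Wullschleger, "New monotones and lower bounds in unconditional two-party computation," *IEEE Trans. Inf. Theory*, 2008.

[15] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, 2014.

[16] C. Crépeau, "Equivalence between two flavours of oblivious transfers," *CRYPTO*, 1987.

[17] D. Beaver, "Precomputing oblivious transfer," *CRYPTO*, 1995.

[18] R. Zamir, S. Shamai, and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, 2002.

[19] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.
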